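# Consistent Aspirations and Cooperation among Many Players

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a many-person Prisoners' Dilemma in which the average payoff is lowest when all defect and highest when all cooperate. The players revise simultaneously by a linear reinforcement rule. They share an aspiration level equal to their long run average payoff, and their trembles do not favor cooperation. Bendor, Mookherjee and Ray (1994) suggested that satisficers must end up at a Nash equilibrium once each of them is negligible. Letting the number of players go to infinity before trembles vanish, we show that (i) this is true if the share of cooperators does not fluctuate, (ii) it is false for Bush–Mosteller learners with any step size other than one half, if they respond sharply enough to disappointment, (iii) for large steps, the best equilibrium payoff has an explicit limit as the response sharpens, and (iv) in every such dilemma, suitably chosen rules that treat the two actions alike sustain payoffs arbitrarily close to that of full cooperation.

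## 1 Introduction

We consider a large group of satisficing players in a repeated Prisoners' Dilemma. Each moves probability toward an action that has just met his aspiration, and tends to abandon one that has not. The aspiration must equal the long run average payoff that this behavior generates.

The model is that of Bendor, Mookherjee and Ray (1994), henceforth BMR. They showed that two such players can cooperate, because a defection disappoints the opponent, whose reaction then disappoints the defector. In their concluding section they argue informally that the result belongs to small groups. Nobody in a crowd reacts to a single defection, and the chance of a joint return to cooperation is exponentially small. They infer that a continuum of players can only play a Nash equilibrium.

We ask whether that inference is right. To do so we keep BMR's equilibrium notion, but let the number of players grow before trembles vanish, so that no individual matters and many players tremble in every period. For equilibria with a common aspiration level, and under the assumptions of Section 3, we find the following.

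1. The inference is right whenever the share of cooperators is constant in the limit.

2. It is wrong in general. Bush–Mosteller learners with any step size other than one half have an equilibrium strictly better than universal defection, provided their response to disappointment is sharp enough. The gain does not vanish as the group grows.

3. For large steps, the best equilibrium payoff has an explicit limit as the response sharpens. As the step size tends to one, this limit approaches the smaller of the cooperative payoff and the payoff from defecting against a crowd that tosses fair coins. In a public goods game, a higher cost of contributing can therefore raise contributions.

4. If reactions are graded by the size of the disappointment, the crowd can come arbitrarily close to the cooperative payoff. The rule depends on the game and on the accuracy required, but not on the number of players. It satisfies all of BMR's assumptions and is unbiased between the actions.

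Section 2 explains the mechanism and discusses earlier work. Sections 3 and 4 present the model and the equilibrium notion. Section 5 reduces the stochastic problem to a deterministic one, and Section 6 contains the main results. Section 7 treats public goods, and Section 8 concludes.

## 2 Overview

Suppose that a share $x$ of a continuum cooperates. A defector earns $4x$ and a cooperator $4x-3$, so the average payoff is $x$. After a satisfactory payoff, a player moves his mixed strategy nine tenths of the way toward the action just used. After a disappointing one he moves it nine tenths of the way toward the other action. Let everyone aspire to $11/24$.

At $x=5/6$, cooperators earn $1/3$ and are disappointed, while defectors are satisfied. Everyone moves toward defection, and $x$ falls to $1/12$. Now even the defectors earn only $1/3$. Everyone moves away from what he has just done, and $x$ returns to $5/6$. The average payoff over the cycle is $11/24$, so the aspiration is consistent.

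Both of BMR's observations about crowds are compatible with this example. Players react to the aggregate, although no individual affects it. Nor do they need a lucky coincidence to recover, since a slump puts almost all of them on the same action and then disappoints them together.

A cycle in the continuum does not settle the question, however. BMR require a continuous learning rule. The aggregate dynamics then always have a steady state in which everyone is disappointed, provided aspirations exceed the Nash payoff, and they may have many other invariant distributions. The finite game with trembles has just one, and we must find out where its mass goes. Our main tool is that a stationary process is equally hard to predict one step forward and one step backward. Sharp responses amplify sampling noise, which makes the future hard to predict, but they do not obscure the past. So the crowd can spend little time where its response is sharp.

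We now turn to earlier work. For two players, Bendor, Mookherjee and Ray (2001) study pure steady states, and Karandikar, Mookherjee, Ray and Vega-Redondo (1998) let aspirations evolve. Cho and Matsui (2005) find that two satisficers cooperate exactly when the gain from defection is modest. Section 7 shows that the comparison can run the other way in a crowd. Chasparis, Arapostathis and Shamma (2013) and Marden, Young and Pao (2014) obtain efficiency results for many players, but hold their number fixed as noise vanishes.

Large populations appear in Palomino and Vega-Redondo (1999), Dixon (2000) and Oechssler (2002). In those models play takes place in pairs, so one player's action still has a large effect on another's payoff. Macy (1991) and Bendor, Diermeier and Ting (2003) study reinforcement in group dilemmas and in elections, largely by simulation. Foster, Knight and Krapohl (2026) obtain cooperation rates above one half in public goods games, with an exogenous aspiration and persistent noise. We know of no earlier proof of cooperation that combines negligible players, consistent aspirations and vanishing trembles. Patient rational players face a known obstacle here: anonymous repeated games with noisy observation reduce to stage game equilibria (Green 1980, Sabourian 1990).

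Several ingredients are borrowed. Cycles caused by overshooting in binary choice are studied by Bischi, Gardini and Merlone (2009), and cooperation through synchronized trial and error by Huck, Normann and Oechssler (2003). Entropy has been used to identify zero-noise limits by Cowieson and Young (2005) and Araújo and Tahzibi (2005). Lemma 5.1 is an elementary one-step argument in that spirit. Lemma 6.1 compares exponential costs of transition in the manner of Freidlin and Wentzell (1984).

## 3 The Model with a Fixed Aspiration

### 3.1 Payoffs

Each of $n$ players chooses $C$ or $D$. When a share $x$ of all players chooses $C$, action $a$ pays $u_a(x)$. Write

$$\bar u(x)=xu_C(x)+(1-x)u_D(x),\qquad P=u_D(0),\qquad R=u_C(1).$$

We maintain the following assumption.

**(PD: dilemma)** *The functions $u_C$ and $u_D$ have continuous, strictly positive derivatives on $[0,1]$, and $u_C<u_D$. Moreover $P<\bar u(x)\le R$ for $0<x\le1$.*

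For large $n$, action $D$ is strictly dominant, and $P$ is the Nash payoff.

All players have the same aspiration $F\in[P,R]$. Define $0\le\theta<\phi\le1$ by

$$u_D(\theta)=u_C(\phi)=F.$$

Defectors are disappointed when $x<\theta$, and cooperators when $x<\phi$.

### 3.2 Learning Rules and Trembles

A *rule* consists of a step size $\lambda\in(0,1)$ and a *response* $h:\mathbb R\to[0,1]$. The response is nondecreasing and Lipschitz, and $h(s)=0$ exactly when $s\le0$. If a player's chosen action had weight $\alpha$ and paid $f$, its new weight is

$$(1-\lambda)\alpha+\lambda\,[1-h(F-f)]. \tag{1}$$

Every such rule satisfies BMR's assumptions (A1)–(A5). It is continuous. A success raises the weight to $1-(1-\lambda)(1-\alpha)\ge\alpha^{1-\lambda}$. A failure gives the other action positive weight, and a positive weight never becomes zero.

All players revise in every period. With probability $\epsilon\le1/2$, independently across players and dates, a player *trembles*: he ignores (1) and draws his probability of cooperating from a fixed distribution with full support on $[0,1]$ and mean $m\le1/2$.

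The state is the vector $p_t$ of probabilities of cooperating. Given the state, actions are drawn independently, and $x_t$ is the realized share of cooperators. Put

$$\bar p_t=\frac1n\sum_i p_{it},\qquad v_t=\frac1n\sum_i p_{it}(1-p_{it}).$$

If $\epsilon>0$, all players tremble together with probability $\epsilon^n$. So the process has a unique stationary distribution, as in BMR's Theorem 3.1. Let $\mu(n,\epsilon,F)$ be the stationary law of $x_t$. By symmetry, each player's long run average payoff is

$$\Pi(n,\epsilon,F)=\int\bar u\,d\mu(n,\epsilon,F)\in[P,R].$$

This is continuous in $F$, because the transition law is weakly continuous in $(p,F)$ and the stationary distribution is unique.

### 3.3 Two Preliminary Results

Write $h_a(x)=h(F-u_a(x))$, and define

$$T(x)=x+\lambda\,[(1-x)h_D(x)-xh_C(x)],\qquad T_\epsilon(x)=(1-\epsilon)T(x)+\epsilon m. \tag{2}$$

LEMMA **3.1** *Let $e_t=x_{t+1}-T_\epsilon(x_t)$. Conditional on any state $p_t$,*

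$$E|e_t|\le\frac{3}{2\sqrt n},\qquad \Pr(|e_t|>r)\le6\exp(-2nr^2/9)\quad\text{for all } r>0.$$

**Proof.** Given $p_t$ and the actions at $t$, the expectation of $\bar p_{t+1}$ is

$$T_\epsilon(x_t)+(1-\epsilon)(1-\lambda)(\bar p_t-x_t). \tag{3}$$

So $|e_t|$ is at most the sum of the absolute values of three errors: $x_t-\bar p_t$, the deviation of $\bar p_{t+1}$ from (3), and $x_{t+1}-\bar p_{t+1}$. Each is conditionally an average of $n$ independent centered variables with range at most one. Each therefore has variance at most $1/(4n)$. By Hoeffding's inequality, each exceeds $r/3$ in absolute value with probability at most $2\exp(-2nr^2/9)$. ■

Suppose that $n\to\infty$, $(\epsilon',F')\to(\epsilon,F)$ and $\mu(n,\epsilon',F')\to\mu$ weakly. By the lemma, the stationary pair $(x_t,x_{t+1})$ converges in law to $(x,T_\epsilon(x))$ with $x\sim\mu$. In particular, $\mu$ is invariant under $T_\epsilon$. When $\epsilon=0$ we call $\mu$ a *limit distribution at $F$*.

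The next lemma says that widespread disappointment creates sampling noise. Let

$$g(x)=x^2h_C(x)+(1-x)^2h_D(x).$$

Since $|T(x)-x|\le\max\{xh_C(x),(1-x)h_D(x)\}$, we have

$$g(x)\ge(T(x)-x)^2. \tag{4}$$

LEMMA **3.2** *Let $\rho>0$ and $v_*=\lambda(1-\lambda)\rho/4$. As $n\to\infty$, $\Pr(g(x_t)>\rho,\ v_{t+1}<v_*)\to0$, uniformly in $p_t$, $F$ and $\epsilon$.*

**Proof.** Consider a player who does not tremble. By (1), his $p_{i,t+1}(1-p_{i,t+1})$ is at least $\lambda(1-\lambda)h_C(x_t)p_{it}$ if he cooperated, and at least $\lambda(1-\lambda)h_D(x_t)(1-p_{it})$ if he defected.

The sum of $p_{it}/n$ over cooperators who do not tremble has conditional mean $(1-\epsilon)\frac1n\sum_ip_{it}^2\ge\bar p_t^2/2$. The corresponding sum for defectors has mean at least $(1-\bar p_t)^2/2$. Both sums, like $x_t$, have variance at most $1/(4n)$. Hence $v_{t+1}\ge\lambda(1-\lambda)g(x_t)/2$, up to an error that tends to zero in probability, uniformly. ■

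## 4 Consistent Aspirations in a Large Population

An aspiration is *consistent* for $(n,\epsilon)$ if $\Pi(n,\epsilon,F)=F$. One always exists, by the intermediate value theorem.

A *large population equilibrium with consistent aspirations* (LECA) is a pair $(F,\mu)$ for which there are positive $\epsilon_k\to0$ and pairs $(F_k,\mu_k)$ such that

(1) each $(F_k,\mu_k)$ is the limit, along a sequence $n\to\infty$, of pairs $(F',\mu(n,\epsilon_k,F'))$ in which $F'$ is consistent for $(n,\epsilon_k)$;

(2) $(F_k,\mu_k)$ converges to $(F,\mu)$.

This is BMR's definition, with the population limit taken first. An LECA exists by compactness. In any LECA, $\mu$ is a limit distribution at $F$, by a diagonal argument, and $\int\bar u\,d\mu=F$. Limit play is Nash, in the sense that $\mu$ is concentrated at $0$, exactly when $F=P$.

Our lower bounds will not depend on the order of limits. Say that a rule *sustains* $F$ if there are $n_0$ and $\epsilon_0>0$ such that, for all $n\ge n_0$ and $0<\epsilon\le\epsilon_0$, some consistent aspiration exceeds $F$. Such a rule has an LECA with payoff at least $F$.

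We first record what is right in BMR's inference.

THEOREM **4.1** *Let $(F,\mu)$ be an LECA.*

*(i) The distribution $\mu$ is carried by $[0,\max\{\lambda,1/2\}]$.*

*(ii) If $\mu$ is a point mass, then $F=P$.*

*(iii) If $\lambda\operatorname{Lip}(h)\max u_D'\le1$ and $u_C(m)\le P$, then $F=P$.*

**Proof.** Suppose a map $S$ sends $[0,\ell]$ into itself and has $S(x)<x$ for $x>\ell$. Then its invariant distributions are carried by $[0,\ell]$, as one sees by integrating $\max\{x,\ell\}-\max\{S(x),\ell\}$.

(i) Since $h_D\le h_C$, we have $T(x)\le x+\lambda(1-2x)h_D(x)$. So $T(x)\le\max\{\lambda,1/2\}$ for $x\le1/2$, and $T(x)\le x$ for $x\ge1/2$. As $m\le1/2$, the observation applies to every $T_\epsilon$ with $\epsilon>0$, with $\ell=\max\{\lambda,1/2\}$. Now pass to the limit.

(ii) Let the mass be at $x>0$. By (i), $x<1$, so $u_C(x)<F<u_D(x)$. Then $T(x)<x$, which contradicts invariance.

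(iii) Suppose $F>P$, so that $m<\phi$. For $x\le\theta$ we have $T(x)\le x+\lambda h_D(x)\le\theta$, while $T(x)<x$ on $(\theta,\phi)$. Choose $\ell$ with $\max\{\theta,m\}<\ell<\phi$. Then $T<\ell$ on $[0,\ell]$. So the observation applies to $T_\epsilon$ for small $\epsilon>0$ and aspirations near $F$, and $\mu$ is carried by $[0,\ell]$. Applying it again, to $T$ on $[0,\ell]$, shows that $\mu$ is carried by $[0,\theta]$. But there $\bar u<F$. ■

## 5 Preliminary Analysis: Sharp Responses

We now consider responses that are close to step functions. Fix $0=s_0<\dots<s_{J-1}$ and heights $d_j>0$ with sum at most one. For small $\delta>0$ put

$$h^0(s)=\sum_jd_j\mathbf 1\{s>s_j\},\qquad h^\delta(s)=\sum_jd_j\min\{1,(s-s_j)^+/\delta\}.$$

Throughout this section we assume the following.

**(N: no flat pieces)** *Any two values $h,h'$ of $h^0$, equal or not, satisfy $\lambda(h+h')\ne1$.*

The case $J=1$, $d_0=1$ is the constant step rule of Bush and Mosteller (1955), made continuous over a band of width $\delta$. We call it the *Bush–Mosteller rule*. For it, (N) says that $\lambda\ne1/2$.

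A point $x\in[0,1]$ is a *threshold* for action $a$ if $F-u_a(x)=s_j$ for some $j$. The largest threshold is $\phi$. An aspiration $F\in(P,R]$ is *regular* if no point is a threshold for both actions, and $0$ is not a threshold for $C$. Under the Bush–Mosteller rule every $F\in(P,R]$ is regular.

An *$F$-path* is a sequence in $[0,1]$ each of whose steps $x\mapsto x'$ satisfies

$$x'=x+\lambda\,[(1-x)h_D-xh_C],$$

where $h_a$ is one of the two one-sided limits of $h^0$ at $F-u_a(x)$. Intermediate values are not allowed. A step with $h_C=0$ is a *rest*; it has $x'=x\ge\phi$. The *payoff* of a path is the limit of the time averages of $\bar u$ along it. Statements about payoffs refer to the paths for which this limit exists.

The sets $\{x:s_j<F-u_a(x)<s_j+\delta\}$ are the *ramps*, and $G$ is their union. The *top ramp* is the one with $a=C$ and $j=0$. The set

$$W=\{x:u_C(x)>F-\delta\}$$

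consists of the top ramp and the points above it. Those points are fixed by $T$.

Fix $F>P$, with its $\theta>0$. For small $\delta$ and aspirations near $F$,

$$g(x)\ge d_0\theta^2/4\quad\text{for all }x\notin W. \tag{5}$$

Indeed $h_C\ge d_0$ outside $W$, which covers $x\ge\theta/2$, and $h_D\ge d_0$ for $x<\theta/2$.

THEOREM **5.1** *Assume (N), and let $F$ be regular. Let $\delta_k\to0$ and $F_k\to F$. Let $\mu_k$ be a limit distribution at $F_k$ for the rule $(\lambda,h^{\delta_k})$, and suppose $\mu_k\to\mu$. Then $\mu$ is the marginal of a stationary process whose realizations are $F$-paths, and $\int\bar u\,d\mu$ is their expected payoff. If $\mu_k(W)=0$ for all large $k$, the paths may be taken to contain no rests.*

Here and below, $T$, $g$, $G$ and $W$ are computed with $(\delta_k,F_k)$ whenever they appear with $\mu_k$.

**Proof of Theorem 5.1.** The main step is the following lemma.

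LEMMA **5.1** *For each $\rho>0$, $\ \mu_k\{x:g(x)>\rho,\ T(x)\in G\}=O(1/\log(1/\delta_k))$.*

**Proof.** Take $\delta$ small and an aspiration near $F$. By regularity the ramps are disjoint, and those for $C$ stay away from $0$. Those for $D$ stay away from $1$, because $\theta<1$. The ramps and the gaps that they leave divide $[0,1]$ into at most $4J+1$ intervals.

On a gap, $T$ is affine with slope $1-\lambda(h_C+h_D)$, which is nonzero by (N). On a ramp, its derivative has the additional term $\lambda d_jxu_C'(x)/\delta$ or $-\lambda d_j(1-x)u_D'(x)/\delta$. So $T_\epsilon$ is monotone on each interval, and

$$|T_\epsilon'|\ge\sigma\ \text{ on gaps},\qquad |T_\epsilon'|\ge\sigma/\delta\ \text{ on ramps}.$$

The constant $\sigma\in(0,1]$ does not depend on $\delta$, $\epsilon$ or the aspiration.

Let $r=n^{-1/2}$. Cut each gap into cells of length $r$, and each ramp into cells of length $\delta r$, allowing one shorter cell at the end of each interval. In the stationary $n$-player process, let $Z_t$ be the cell containing $x_t$. Write $H$ for Shannon entropy, with natural logarithms. Since $H(Z_t)=H(Z_{t+1})$,

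$$H(Z_{t+1}\mid Z_t)=H(Z_t\mid Z_{t+1}). \tag{6}$$

*The right side is bounded.* Let $N=\lfloor|e_t|/r\rfloor$. Lemma 3.1 gives $EN\le3/2$. Hence $H(N)\le2$, since the geometric law maximizes entropy for a given mean. Given $Z_{t+1}$ and $N$, the point $T_\epsilon(x_t)$ lies in a known interval of length $(2N+3)r$. Within each gap or ramp, the preimage of this interval meets at most $(2N+3)/\sigma+2$ cells. By Jensen's inequality,

$$H(Z_t\mid Z_{t+1})\le H(N)+H(Z_t\mid Z_{t+1},N)\le2+\log\frac{8(4J+1)}{\sigma}=:K.$$

*The left side counts visits to ramps.* Let $v_*$ be as in Lemma 3.2. The Berry–Esseen theorem says that a standardized sum of independent Bernoulli variables with total variance $s^2$ has a distribution function within $O(1/s)$ of the normal one. So, given a state with $v_{t+1}\ge v_*$, each ramp cell has probability at most

$$\frac{\delta}{\sqrt{2\pi v_*}}+O\!\left(\frac1{\sqrt{nv_*}}\right)\le\frac{\delta}{\sqrt{v_*}}$$

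when $n$ is large. Given $p_{t+1}$, the cell $Z_{t+1}$ is independent of $Z_t$. Therefore

$$H(Z_{t+1}\mid Z_t)\ge H(Z_{t+1}\mid p_{t+1})\ge\Pr(v_{t+1}\ge v_*,\ x_{t+1}\in G)\,\log\frac{\sqrt{v_*}}{\delta}.$$

For $\delta<\sqrt{v_*}$, equation (6) and Lemma 3.2 now give

$$\Pr(g(x_t)>\rho,\ x_{t+1}\in G)\le\frac{K}{\log(\sqrt{v_*}/\delta)}+o(1)$$

as $n\to\infty$, uniformly in $\epsilon$ and the aspiration. The event is an open condition on the aspiration and the pair $(x_t,x_{t+1})$. So the bound passes to every limit distribution. ■

We return to the theorem. Let $G'$ be the union of the ramps other than the top one. Its distance from $W$ is bounded away from zero. If $T(x)\in G'$, then $g(x)$ is bounded away from zero, by (5) if $x\notin W$ and by (4) if $x\in W$. Invariance and the lemma give

$$\mu_k(G')=\mu_k\{x:T(x)\in G'\}\to0.$$

Also by invariance, the mass that leaves the top ramp in one step equals the mass that enters it. An entering point lies outside $W$. So both masses tend to zero, by (5) and the lemma.

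Thus, with $\mu_k$-probability tending to one, either $x\notin G$, or both $x$ and $T(x)$ lie in the top ramp. In the first case $h^{\delta_k}$ and $h^0$ agree at the relevant arguments, so every limit of such pairs $(x,T(x))$ is a step of an $F$-path. In the second case the limit is the rest $(\phi,\phi)$. If $\mu_k(W)=0$, only the first case arises, and $h_C\ge d_0$.

Take a subsequential limit of the laws of $(x,T(x))$ under $\mu_k$. It is carried by these steps, and both its marginals are $\mu$. The stationary Markov chain with this two-period law is the required process. The statement about payoffs is Birkhoff's ergodic theorem. ■

COROLLARY **5.1** *Assume (N). If $F<R$ is regular and all $F$-paths have payoffs above $F$, then $(\lambda,h^\delta)$ sustains $F$ for all small $\delta$.*

**Proof.** By Theorem 5.1 and compactness, for all small $\delta$ every limit distribution at $F$ has $\int\bar u\,d\mu>F$. Fix such a $\delta$. By compactness again, $\Pi(n,\epsilon,F)>F$ whenever $n$ is large and $\epsilon$ is small. Since $\Pi(n,\epsilon,R)\le R$, there is a consistent aspiration in $(F,R]$. ■

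We shall often use the following observation. If $F<R$, then $\bar u>F$ on $[\phi,1]$, so *a path that eventually rests forever has payoff above $F$*.

## 6 Cooperation among Many Players: General Results

Under the Bush–Mosteller rule, an $F$-path has three kinds of step.

| Step | Taken from | Leads to |
|---|---|---|
| rebound | $x\le\theta$ | $L(x)=\frac12+(2\lambda-1)(\frac12-x)$ |
| slump | $\theta\le x\le\phi$ | $(1-\lambda)x$ |
| rest | $x\ge\phi$ | $x$ |

Our first result shows that limit play need not be Nash, even when steps are small.

THEOREM **6.1** *For every $\lambda\in(0,1)$ other than $1/2$, there is an $F>P$ that the Bush–Mosteller rule sustains for all small $\delta$.*

**Proof.** Take $F\in(P,R)$ with $\theta<1/2$. A run of slumps has length at most $K=1+\log\theta/\log(1-\lambda)$. A rebound ends between $\lambda$ and $1/2$. So every step other than a slump ends at or above

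$$\underline x=\min\{\lambda,\ 1/2,\ u_C^{-1}(P)\}>0.$$

Let $\gamma=\min_{[\underline x,1]}\bar u-P>0$. Every path has payoff at least $P+\gamma/(K+1)$, whereas $F\le P+\theta\max u_D'$. The former is larger when $\theta$ is small. Apply Corollary 5.1. ■

When steps are large we can identify the best equilibrium payoff. For $\lambda>1/2$ define

$$y=\frac1{3-2\lambda},\qquad z=(1-\lambda)y,\qquad w=\frac{\bar u(y)+\bar u(z)}2.$$

Then $z<1-\lambda<1/2<y$ and $L(z)=y$. So $\{y,z\}$ is the cycle made of one slump and one rebound, and $w$ is its payoff. Put

$$V=\min\Big\{u_D(\tfrac12),\ \max\{u_C(y),w\}\Big\}.$$

THEOREM **6.2** *Consider the Bush–Mosteller rule with $\lambda>1/2$, and suppose that*

$$u_D(1-\lambda)<V\quad\text{and}\quad w<\max\{u_C(y),u_D(\tfrac12)\}. \tag{7}$$

*Then the supremum of the LECA payoffs converges to $V$ as $\delta\to0$. If also $w\le u_C(y)$, the LECA payoffs can accumulate, as $\delta\to0$, only at $P$ and $V$.*

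As $\lambda\to1$ we have $u_C(y)\to R$, $u_D(1-\lambda)\to P$ and $w\to(P+R)/2$. So in every game satisfying (PD), all the hypotheses hold for $\lambda$ near one, and

$$V\to\min\{R,\ u_D(\tfrac12)\}.$$

For the upper bound we need to know that a stable point or cycle below $\phi$ captures the crowd.

LEMMA **6.1** *Consider the Bush–Mosteller rule with $\lambda>1/2$. Let $F\in(P,R]$ satisfy either (a) $\theta>1/2$, or (b) $z<\theta<y<\phi$. If $\delta$ is small, every LECA $(F',\mu)$ with $F'$ in a fixed neighborhood of $F$ has $\mu(W)=0$.*

**Proof.** In case (a) let $O=\{1/2\}$ and $o=1/2$. In case (b) let $O=\{y,z\}$ and $o=y$. Choose $r>0$ so that $\theta$ and $\phi$ are more than $3r$ from $O$ and from each other. Let $U$ be the closed $r$-neighborhood of $O$. Throughout, $\theta$ and $\phi$ refer to $F$. The actual aspiration is near $F$, and $\delta$ and $\epsilon$ are small.

*Step 1. The set $U$ is rarely entered.* Let $\kappa=\max\{2\lambda-1,1-\lambda\}<1$. The map $T$ sends $U$ to within $\kappa r$ of $O$. If $\epsilon\le(1-\kappa)r/2$, leaving $U$ requires $|e_t|>(1-\kappa)r/2$. By Lemma 3.1 this has probability at most $6e^{-In}$, where $I=(1-\kappa)^2r^2/18$. In the stationary process, entries and exits are equally likely. So for any $K$, the event

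$$B=\{x_t\notin U,\text{ and }x_s\in U\text{ for some }t<s\le t+K\}$$

has stationary probability at most $6Ke^{-In}$.

*Step 2. From high states, $U$ is comparatively easy to enter.* By (5), fix $\rho>0$ with $g>\rho$ outside $W$, and take $v_*$ from Lemma 3.2. Choose $0<\eta<r/2$ with $(2\eta/v_*)^2<\min\{1,I/4\}$. Require that $\epsilon<I/8$ and that the top ramp lie within $\eta/2$ of $\phi$. From now on $\delta$ and $\epsilon$ are fixed, and all estimates are uniform in the aspiration.

On $W$ we have $T(x)\le x$ and $x\ge m+r$, so

$$T_\epsilon(x)\le x-\epsilon r\quad\text{for }x\in W. \tag{8}$$

At the lower end of the top ramp $T_\epsilon<1/2\le o$, and at its upper end $T_\epsilon>o$. So $T_\epsilon(o')=o$ for some $o'$ in the top ramp.

Let $A$ be the set of states for which either $\bar p\ge\phi+\eta/2$, or else $|\bar p-\phi|\le\eta$ and $v\ge v_*$. Put $K=\lceil2/(\epsilon r)\rceil+2$. Given $p_t\in A$, alter the law of period $t$ alone. Let player $i$ cooperate with probability $p_{it}+\tau p_{it}(1-p_{it})$ and tremble with probability $\epsilon'\in[0,\epsilon]$, where $\tau$ and $\epsilon'$ are chosen as follows.

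Suppose first that $\bar p_t\ge\phi+\eta/2$. By (8), the iterates of $T_\epsilon$ satisfy $T_\epsilon^{j+1}(\bar p_t)\le o'\le T_\epsilon^j(\bar p_t)$ for some $j\le1/(\epsilon r)$. By continuity, $T_\epsilon^j(\xi)=o'$ for some $\xi\in[T_\epsilon(\bar p_t),\bar p_t]$. Since $T(\bar p_t)=\bar p_t$, we can choose $\epsilon'$ so that $T_{\epsilon'}(\bar p_t)=\xi$. Take $\tau=0$. The maps are Lipschitz uniformly in $n$. So, by Lemma 3.1, the shares $x_t$, $x_{t+1}$ and $x_{t+j+2}$ differ from $\bar p_t$, $\xi$ and $o$ by errors that vanish in probability.

Otherwise, take $\epsilon'=\epsilon$ and $\tau=(o'-\bar p_t)/v_t$, so that $|\tau|\le2\eta/v_*$. Then $x_t-o'$ vanishes in probability. By (3), $x_{t+1}$ is within $2\eta<r$ of $o$, up to a vanishing error.

In both cases, for large $n$, the altered law gives $B$ probability at least $1/2$, uniformly over $A$. Its likelihood ratio with respect to the true law has second moment

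$$\prod_i\big[1+\tau^2p_{it}(1-p_{it})\big]\left[1+\frac{(\epsilon-\epsilon')^2}{\epsilon(1-\epsilon)}\right]\le e^{n(\tau^2+2\epsilon)}\le e^{In/2}.$$

The Cauchy–Schwarz inequality gives $\Pr(B\mid p_t)\ge\frac14e^{-In/2}$ on $A$. By Step 1, the stationary probability of $A$ is at most $24Ke^{-In/2}$, which tends to zero.

*Step 3. The set $W$ has vanishing probability.* Suppose $x_t\notin W$ and $x_{t+1}\in W$. Outside an event of vanishing probability, we then have $\bar p_{t+1}\ge\phi-\eta$ and, by Lemma 3.2, $v_{t+1}\ge v_*$. So $p_{t+1}\in A$. Entries into $W$ therefore have vanishing stationary probability, and so do exits.

By (8) and Lemma 3.1, a process in $W$ exits within $K$ periods, outside an event of vanishing probability. Hence $\Pr(x_t\in W)\to0$. Membership of $W$ is an open condition on the aspiration and $x$, so the conclusion survives both limits in the definition of an LECA. ■

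**Proof of Theorem 6.2.** *Step 1. If $P<F<\min\{u_C(y),u_D(1/2)\}$, every $F$-path eventually rests forever.* This step does not use (7). We have $\theta<1/2$ and $\phi<y$. A rebound ends above $1/2$, so the next move, if there is one, is a slump. A run of slumps is finite, and is followed by a rebound from a point $x\le(1-\lambda)\phi<z$. That rebound ends at $L(x)>L(z)=y>\phi$, where the path stays.

If $w\le u_C(y)$, this covers every $F\in(P,V)$. By Corollary 5.1, each such $F$ is sustained for small $\delta$. Moreover, no such $F$ is a limit of LECA payoffs as $\delta\to0$, since Theorem 5.1 would give $F=\int\bar u\,d\mu>F$.

*Step 2. The lower bound when $w>u_C(y)$.* By (7), $V=w<u_D(1/2)$. Take $F$ with $\max\{u_C(y),u_D(1-\lambda)\}<F<w$. Then $1-\lambda<\theta<1/2$ and $y<\phi$. Apart from rests, slumps and rebounds must alternate.

A path with finitely many slumps eventually rests forever. On any other path, the starting points of successive slumps obey the contraction $x\mapsto L((1-\lambda)x)$. They converge to $y<\phi$, so rests cease and the payoff is $w>F$. By Corollary 5.1, $F$ is sustained for small $\delta$.

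*Step 3. The upper bound.* Suppose that LECAs $(F_k,\mu_k)$, for $\delta_k\to0$, converge to $(F,\mu)$ with $F>V$. By (7), $\theta>1-\lambda$. If $\theta\le1/2$, the definition of $V$ gives $F>\max\{u_C(y),w\}$, and so $z<\theta<y<\phi$. Thus Lemma 6.1 applies whether or not $\theta>1/2$. By Theorem 5.1, $F$ is an expected payoff of $F$-paths without rests.

On such a path, a slump ends at a point $x<\min\{\theta,1/2\}$ and is followed by a rebound. If a second rebound follows, then $L(x)\le\theta$. Since $L$ is a decreasing contraction, all later points lie strictly between $x$ and $L(x)$, and only rebounds occur from then on. There are therefore two possibilities.

(a) The path eventually consists of rebounds and converges to $1/2$. This requires $\theta\ge1/2$, and the payoff is $\bar u(1/2)<u_D(1/2)\le F$.

(b) Slumps and rebounds eventually alternate, and the payoff is $w$. This requires $y\le\phi$. If $\theta\le1/2$, we have already seen that $w<F$. If $\theta>1/2$, then $F\ge\max\{u_C(y),u_D(1/2)\}>w$ by (7).

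All these payoffs are below $F$, a contradiction. ■

The two terms $u_C(y)$ and $u_D(1/2)$ in $V$ correspond to two ways in which recovery can fail. If aspirations exceed $u_C(y)$, the crowd can enter a cycle whose peaks never satisfy the cooperators. If they exceed $u_D(1/2)$, an evenly divided crowd is disappointed throughout, and its two halves keep exchanging actions.

A large step removes the first obstacle. The second can be removed by a response that grows with the size of the disappointment.

THEOREM **6.3** *For every game satisfying (PD) and every $\eta>0$, some rule $(\lambda,h)$ sustains a payoff above $R-\eta$.*

**Proof.** We may assume $\eta<R-P$. If $u_D(1/2)\ge R$, apply Step 1 of the last proof and Corollary 5.1, with $\lambda$ near one. So suppose that $u_D(1/2)<R$.

*The rule.* Choose $0<\Delta<\min\{\eta,\min(u_D-u_C)\}$ and an integer $j\ge0$ with

$$R-\eta<u_D(\tfrac12)+j\Delta<R.$$

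Define $\bar\phi<1$ by $u_C(\bar\phi)=u_D(1/2)+j\Delta$. Choose $J$ with $(J-1)\Delta>R-u_C(0)$, and $0<\beta<(1-\bar\phi)/5$. Put

$$\lambda=1-\beta^J,\qquad s_i=i\Delta,\qquad d_i=(\beta^i-\beta^{i+1})/\lambda\qquad(0\le i<J).$$

The *inertia* $q=1-\lambda h^0$ equals one for a satisfied player, and is multiplied by $\beta$ at each $s_i$. Since $\beta<1/2$, no two of its values sum to one. This is (N).

*The aspiration.* Let $q_*=\beta^{j+1}$, $\xi=1/2-q_*$ and $F=u_D(\xi)+j\Delta$. For small $\beta$,

$$R-\eta<F<R,\qquad \phi<\bar\phi,\qquad q_*<1-2\xi<3q_*. \tag{9}$$

The pairs $(F,\Delta)$ for which $F$ is not regular lie on finitely many $C^1$ curves. These are the lines $F=u_C(0)+i\Delta$, and the curves, parametrized by $x$, on which $F=u_C(x)+i\Delta=u_D(x)+i'\Delta$ with $i>i'$. They form a null set. We may therefore perturb $(F,\Delta)$ so that $F$ is regular and all the strict inequalities above still hold, with $\xi$ defined by $u_D(\xi)=F-j\Delta$.

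*The paths.* In terms of the inertias $q_C,q_D$ of the two groups, a step of an $F$-path is

$$x'=1-x-\omega,\qquad \omega=(1-x)q_D-xq_C.$$

Consider a step that is not a rest. Then $x\le\phi$, and $q_C\le\beta q_D$. The latter is clear if $q_D=1$. Otherwise both shortfalls $F-u_a(x)$ lie in $[0,s_{J-1}]$ and differ by more than $\Delta$, so some $s_i$ lies strictly between them. As $1-\bar\phi-\beta>4\beta$, it follows that

$$4\beta q_D\le\omega\le q_D.$$

Call the step *low* if $q_D\le q_*$, and *high* otherwise, in which case $q_D\ge q_*/\beta$.

A low step has $x\le\xi$ and $\omega\le q_*$. By (9) it ends strictly above $\xi$. A high step has $x\ge\xi$ and $\omega\ge4q_*$. By (9) it ends strictly below $\xi$. So, apart from rests, high and low steps alternate.

A high step from $x$, followed by a low step, ends at

$$x+\omega_{\rm high}-\omega_{\rm low}\ge x+3q_*.$$

This can happen only finitely often. Hence every path eventually rests forever, and Corollary 5.1 completes the proof. ■

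The idea is that defectors are a little slower to switch when many others are cooperating, because their disappointment is then milder. This makes the swings of a disappointed crowd grow, until one of them carries it to a level at which everyone is satisfied.

## 7 An Example: Public Goods

Let $u_D(x)=bx$ and $u_C(x)=bx-c$, with $b>c>0$. Then $\bar u(x)=(b-c)x$, so an equilibrium with payoff $F$ has average cooperation rate $F/(b-c)$.

The second inequality in (7) always holds in this game, since $y+z<1$. If $\lambda>1/2$ and $b(1-\lambda)<V$, Theorem 6.2 shows that the highest equilibrium cooperation rate converges, as $\delta\to0$, to the median of

$$\frac{2-\lambda}{2(3-2\lambda)},\qquad \frac1{b-c}\left(\frac b{3-2\lambda}-c\right),\qquad \frac b{2(b-c)}.$$

Each of the three can be the median. The following cases have $b=4$, and all satisfy (7).

| $c$ | $\lambda$ | $V$ | Cooperation rate |
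|---|---|---|---|
| 3 | 0.9 | $w=11/24$ | $11/24$ |
| 3 | 0.99 | $u_C(y)=47/51$ | $47/51$ |
| 2 | 0.99 | $u_C(y)=98/51$ | $49/51$ |
| 1 | 0.99 | $u_D(1/2)=2$ | $2/3$ |

The first row confirms that the payoff of the cycle in Section 2 is a limit of equilibrium payoffs of finite games. The sharpness of the response matters. In the same game with $\delta\ge4\lambda$, Theorem 4.1(iii) shows that universal defection is the only LECA.

In the last two rows, doubling the cost of cooperation raises the cooperation rate from $2/3$ to $49/51$. More generally, as $\lambda\to1$ the rate tends to

$$\min\left\{1,\ \frac b{2(b-c)}\right\}.$$

This always exceeds one half, and it increases with $c$ until it reaches one at $c=b/2$. Aspirations cannot settle above $b/2$, the payoff from free riding on half the crowd. When contributions are more costly, more of them are needed to earn that amount.

## 8 Conclusion

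Two satisficers cooperate because each reacts to the other. A crowd of satisficers can cooperate because all react to the same aggregate. BMR's inference is correct when that aggregate is constant, but sharp responses can keep it moving, and the resulting payoff can be nearly efficient.

Three qualifications are in order.

(1) Our players revise simultaneously and share an aspiration. Theorem 4.1 and the upper bound in Theorem 6.2 say nothing about equilibria in which aspirations differ. These results also use the assumption that trembles do not favor cooperation, whereas Theorems 6.1 and 6.3 do not.

(2) Like BMR, we impose consistency on aspirations without modelling their adjustment. We have not estimated the time needed to approach the stationary distribution.

(3) The Bush–Mosteller rule with $\lambda=1/2$ is not covered by Theorem 6.1, because its rebound erases the past and the entropy bound fails. We have also not determined the best payoff when $\lambda<1/2$ or when (7) fails.

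It would be interesting to extend the analysis to more than two actions. A disappointed crowd may then scatter among several alternatives, and it is not clear how much of the recovery survives.
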